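# Complex Critical Points Limit Recursive Simulation Based Bias Reduction in a Normal Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

The simulation based estimation (SBE) method corrects a plug-in performance estimator by solving a root-finding problem. Fang and Hong proposed repeating the correction and suggested that deep recursion may remove the bias. We determine how the bias depends jointly on the sample size $n$ and the depth $k$, for large $n$ and all $k\le\exp(n^{1/3})$, in a setting very favorable to the method. The data are normal, all roots are computed exactly, and the performance function $p$ is increasing and equals the identity plus a trigonometric polynomial. We assume that the complex zero of $p'$ nearest to the real axis is nondegenerate and unique up to symmetry.

The worst-case bias is $(\Theta(k^2/n))^{k+1}$ until $k$ reaches order $\sqrt n$. After that it is $\exp\{-a\sqrt{2n\log^+(k/\sqrt n)}+O(\sqrt n)\}$, where $a$ is the distance from that zero to the real axis. The recursion thus nearly stalls, although a monotone unbiased estimator exists and the iterated bootstrap gains a factor of order $n$ at every step.

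*Keywords:* simulation-based estimation, bias reduction, lower bound, iterated bootstrap, asymptotic analysis

## 1. Introduction

When an estimated input $\hat\theta_n$ is passed through a nonlinear model $p(\cdot)$, the output $p(\hat\theta_n)$ is usually biased. The SBE method of Phillips and Yu (2009) replaces $\hat\theta_n$ by the input whose expected output matches the observed one. Fang and Hong (2018) applied this correction recursively. For a root-$n$ consistent initial estimator, their Theorem 4.1 gives bias $o(n^{-(k+1)/2})$ at each fixed depth $k$, with no change in asymptotic variance. A fixed-depth result does not say how much bias can be removed from a given sample, because its constants depend on $k$.

Consider, for instance, $n$ observations from $N(\theta,1)$ with mean $\bar X$, and let $p(\theta)=\theta-\frac12\sin\theta$. This function is entire and its slope lies between $1/2$ and $3/2$. The estimator $\bar X-\frac12e^{1/(2n)}\sin\bar X$ is increasing and exactly unbiased, and $k$ bootstrap corrections leave a bias below $(2n)^{-(k+1)}$. To reach bias $\exp(-n^{0.6})$, the bootstrap therefore needs fewer than $n^{0.6}$ steps. We show that the recursive SBE needs $\exp\{(1+o(1))n^{0.2}/(2a^2)\}$ steps, where $a=\log(2+\sqrt3)$. The cause is that $p'$ vanishes at the complex points $\pm ia$.

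In this paper, we prove matching upper and lower bounds for a class of such functions, for large $n$ and all depths up to $\exp(n^{1/3})$. Within this class, the fixed-depth exponent of Fang and Hong can be doubled and cannot be improved further. The rapid gains end at depth of order $\sqrt n$. Afterwards, the logarithm of the bias changes only like $\sqrt{n\log k}$, with a constant that we identify.

*Literature Review*

The SBE method is a form of indirect inference. Gouriéroux et al. (2000) showed that one step removes the second-order bias, and Zhang et al. (2022) studied such corrections in growing dimension. Arvanitis and Demos (2015) constructed multistep indirect inference estimators with vanishing higher-order bias. Their work and that of Fang and Hong (2018) are the closest to ours. Both give upper bounds for a fixed number of steps.

More is known about the iterated bootstrap, which is linear in $p$. Hall and Martin (1988) developed its fixed-depth theory, and Koltchinskii and Zhilova (2021) analyzed it in Gaussian shift models. Jiao and Han (2020) identified its infinite-depth limit for binomial data, and Schäfer (2024) studied its convergence on moment polynomials. These analyses rely on powers of one linear operator, whereas the SBE recursion inverts a different function at each step. We know of no earlier bias bounds for it at growing depth.

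Three of our tools are classical: reading Fourier coefficients from a branch point (see Flajolet and Sedgewick, 2009), exponential Fourier weights that vary with time (Foias and Temam, 1989), and logarithmic convexity through Dirichlet quotients (Agmon and Nirenberg, 1967; Ghidaglia, 1986).

Section 2 formulates the recursion and Section 3 states the results. Section 4 presents the lemmas behind them, and Section 5 concludes. Proofs are in the Appendix.

## 2. Formulation of the recursive SBE method

Let $X_1,\dots,X_n$ be independent $N(\theta,1)$ with $\theta\in\mathbb R$, and let $\hat\theta_n=\bar X$. Write $\varepsilon=1/n$ and $Tf(\theta)=\mathrm E_\theta f(\bar X)$.

**Assumption 2.1.** *We have $p(\theta)=\theta+q(\theta)$, where $q$ is a real $2\pi$-periodic trigonometric polynomial of degree $N\ge1$, and $p'>0$ on $\mathbb R$.*

The $k$-step SBEs of $\theta$ and $p(\theta)$ are $\theta_k(\bar X)$ and $g_k(\bar X)$, where

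$$g_0=p,\qquad (Tg_k)(\theta_{k+1}(x))=g_k(x),\qquad g_{k+1}=p\circ\theta_{k+1}. \tag{1}$$

This is Equation (13) of Fang and Hong (2018). By induction, $g_k$ and $Tg_k$ are continuous and strictly increasing, and they differ from the identity by periodic functions. Hence every root in (1) exists and is unique.

Denote the bias and the worst-case bias by

$$\beta_k=Tg_k-p,\qquad B_{n,k}=\sup_{\theta\in\mathbb R}|\beta_k(\theta)|.$$

Equation (1) gives $g_{k+1}=g_k-\beta_k\circ\theta_{k+1}$, and therefore

$$\beta_{k+1}=(I-T)\beta_k-TD_k,\qquad D_k=\beta_k\circ\theta_{k+1}-\beta_k. \tag{2}$$

The operator $T$ multiplies $e^{imx}$ by $\lambda(m)=e^{-m^2/(2n)}$. Dividing the coefficients of $q$ by $\lambda(m)$ yields an exactly unbiased estimator $g_*(\bar X)$. It has the form $g_*=p-\varepsilon h$, where $h$ is a trigonometric polynomial of degree $N$ and $h=p''/2+O(\varepsilon)$ coefficientwise. In particular, $g_*$ is strictly increasing for large $n$.

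## 3. Properties of the recursive SBE

### 3.1. Bias and Variance

The function $p'$ has complex zeros. Let $a>0$ be their smallest distance from the real axis.

**Assumption 3.1.** *On the line $\operatorname{Im}z=-a$, the function $p'$ has exactly one zero $z_0$ modulo $2\pi$. Moreover, $p''(z_0)\ne0$ and $p'''(z_0)\ne0$.*

For instance, $p(\theta)=\theta-\gamma\sin\theta$ satisfies both assumptions for every $0<\gamma<1$, with $\cosh a=1/\gamma$. Let $K_n=\exp(n^{1/3})$ and $\log^+x=\max(\log x,0)$.

**Theorem 3.1.** *Suppose that Assumptions 2.1 and 3.1 hold. There are positive constants $c_*,c,C$, depending only on $p$, such that the following hold for all large $n$.*

*(a) If $1\le k\le c_*\sqrt n$, then*
$$(ck^2/n)^{k+1}\le B_{n,k}\le(Ck^2/n)^{k+1}.$$

*(b) If $c_*\sqrt n\le k\le K_n$, then $B_{n,k}\le e^{-c\sqrt n}$ and*
$$\Big|\log\frac1{B_{n,k}}-a\sqrt{2n\log^+(k/\sqrt n)}\Big|\le C\sqrt n.$$

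*(c) For every interval $\Theta_0$ of positive length, there is $C'=C'(p,\Theta_0)$ such that $\sup_{\Theta_0}|\beta_k|\ge B_{n,k}^{C'}$ for $1\le k\le K_n$.*

*(d) $\mathrm{Var}_\theta[g_k(\bar X)]/\mathrm{Var}_\theta[p(\bar X)]=1+O(n^{-1/2})$, uniformly in $\theta$ and $1\le k\le K_n$.*

At fixed depth, part (a) gives the exact order $n^{-(k+1)}$. Part (b) shows that any depth polynomial in $n$ leaves a bias of at least $\exp\{-O(\sqrt{n\log n})\}$. By part (c), this remains true when the bias is measured only on a small parameter interval. Part (d) extends the variance result of Fang and Hong to growing depth in this model.

### 3.2. Comparison with the Iterated Bootstrap

The bias of the iterated parametric bootstrap satisfies (2) without the term $TD_k$. After $k$ steps it equals $-(I-T)^{k+1}p$, which is at most $C(N^2/(2n))^{k+1}$ in absolute value. Solving the bounds of Theorem 3.1 for $k$ gives the following separation.

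**Corollary 3.1.** *Suppose that Assumptions 2.1 and 3.1 hold, and fix $1/2<\alpha<2/3$. The smallest $k$ with $B_{n,k}\le\exp(-n^\alpha)$ satisfies*
$$\log k=(1+o(1))\frac{n^{2\alpha-1}}{2a^2}.$$
*The iterated bootstrap reaches the same bias in $O(n^\alpha/\log n)$ steps.*

## 4. Analysis of the recursion

From now on, Assumptions 2.1 and 3.1 hold and $n$ is large. Constants $c,C>0$ depend only on $p$ and may change between lines. For a frequency $m\in\mathbb Z$ we write $u=|m|/\sqrt n$, so that $\lambda(m)=e^{-u^2/2}$.

For $f=\sum_m\hat f(m)e^{imx}$ and $y\ge0$, define

$$\|f\|_y=\sum_m|\hat f(m)|e^{ym},\qquad |f|_{y,r}=\big\|(\hat f(m)e^{y|m|})_m\big\|_{\ell^r}\quad(r=1,2).$$

Both $\|\cdot\|_y$ and $|\cdot|_{y,1}$ are submultiplicative. For real $f$, the norm $\|f\|_y=\sum_m|\hat f(m)|\cosh(ym)$ is nondecreasing in $y$ and bounds $|f|$ on the strip $|\operatorname{Im}z|\le y$. Also, for real $f$,

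$$|f|_{y,2}\le|f|_{y,1}\le2\|f\|_y,\qquad |f|_{0,2}\le\sup_{\mathbb R}|f|\le|f|_{0,1}.$$

### 4.1. A Branch Point That Persists

We measure the error of $g_k$ in the coordinate defined by the unbiased estimator. Let

$$\theta_*=p^{-1}\circ g_*,\qquad x_*=\theta_*^{-1},\qquad f_k=(g_k-g_*)\circ x_*.$$

Then $\beta_k=T(f_k\circ\theta_*)$. We also write

$$s(x)=\theta_*(x)-x,\qquad s_k(x)=\theta_k(x)-x,\qquad H=h\circ x_*-h,$$

so that $f_0=\varepsilon(h+H)$. Although $p$ and $g_*$ are entire, $H$ has a branch point near $z_0$.

**Lemma 4.1.** *(a) If $0\le y\le a-1.9\sqrt\varepsilon$, then $\|s\|_y\le\varepsilon\{0.55/(a-y)+C\}$.*

*(b) There is $\rho=a-\sqrt\varepsilon+O(\varepsilon)$ such that $|\hat H(m)|e^{\rho m}\le C\varepsilon(1+u)^{-3/2}$ for $m\ge0$, and $|\hat H(m)|e^{\rho m}\ge c\varepsilon u^{-3/2}$ for $m\ge\sqrt n$. In particular, $\|H\|_\rho\le C\sqrt\varepsilon$.*

We must show that later steps do not cancel these coefficients. Near the branch point, composition with $\theta_*$ is not a small perturbation. The next lemma shows that its relative size is nevertheless below one. Let $\eta=\exp(-n^{2/5}/4)$.

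**Lemma 4.2.** *Let $f$ be real with $\|f\|_\rho<\infty$, and let $\beta=T(f\circ\theta_*)$. Then*

$$\|\beta-Tf\|_\rho\le0.8\|Tf\|_\rho+\eta\|f\|_\rho, \tag{3}$$

$$\|f\circ\theta_*\|_{\rho-\sqrt\varepsilon}\le2\|f\|_\rho,\qquad \sum_m|\hat\beta(m)|e^{\rho|m|+u^2/2-u}\le4\|f\|_\rho. \tag{4}$$

This controls the nonlinear recursion for $K_n$ steps.

**Lemma 4.3.** *For $1\le k\le K_n$,*

$$\|f_k\|_\rho+\|\beta_k\|_\rho\le C\varepsilon^{3/2},\qquad \Big\|f_k-\varepsilon H+\sum_{j=1}^{k-1}\beta_j\Big\|_\rho\le C\varepsilon^{9/5}. \tag{5}$$

*Moreover, for $0\le y\le a-3\sqrt\varepsilon$,*

$$\|g_k-g_*\|_y\le C\varepsilon^{3/2},\qquad \|s_k\|_y\le C\varepsilon/(a-y). \tag{6}$$

Each $\beta_j$ has Gaussian decay in frequency, so $k$ of them cannot cancel $\varepsilon H$ much beyond frequency $\sqrt{2n\log k}$. This gives a first lower bound.

**Lemma 4.4.** *There is a constant $A$ such that, for $1\le k\le K_n$, $0\le y\le\rho$ and $U=\sqrt{2\log k}+A$,*
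$$|\beta_k|_{y,2}\ge\varepsilon^{7/4}\exp\{-U^2-(a-y)U\sqrt n\}.$$

### 4.2. From Small Depths to Large Depths

Lemma 4.4 suffices for very large $k$. For the remaining depths, we bound the rate of decay at an early step and show that it can hardly increase afterwards. Define

$$\mathcal Lf=\tfrac12\big(f''-p''f'/p'\big),\qquad \phi_j=(-\mathcal L)^j(p''/2).$$

**Lemma 4.5.** *(a) For each $j\ge1$ there is $C_j$ such that, whenever $C_j\sqrt\varepsilon\le\delta\le a$,*
$$|\beta_j(z)-\varepsilon^{j+1}\phi_j(z)|\le C_j\varepsilon^{j+3/2}\delta^{-2j}\quad\text{for }|\operatorname{Im}z|\le a-\delta.$$
*The function $\phi_j$ has a pole of order $2j-1$ at $z_0$, with leading coefficient of modulus at least $(cj)^{2j}$.*

*(b) If $3\sqrt\varepsilon\le\delta\le a$, then $|\beta_1|_{a-\delta,2}\le C\varepsilon^2\delta^{-1/2}$.*

Let $\Lambda_V$ be the Fourier multiplier $\max\{\lambda(m),e^{-V^2/2}\}$.

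**Lemma 4.6.** *There is a constant $C_0\ge4$ with the following property. Let $2\le V\le n^{1/4}$ and $0\le y<a$, and suppose that $\kappa=C_0V/\{(a-y)\sqrt n\}\le1$. Then, for $1\le j\le K_n-1$, $r\in\{1,2\}$ and $\vartheta\in\{1/2,1\}$,*

$$|T^\vartheta D_j|_{y,r}\le\kappa|\Lambda_V^\vartheta\beta_j|_{y,r},\qquad |TD_j|_{y,r}\le\frac{C_0\varepsilon}{a-y}|\beta_j'|_{y,r}. \tag{7}$$

## 5. Conclusions and Future Research

For normal data and the performance functions considered here, the recursive SBE method stays efficient up to depth $\exp(n^{1/3})$, but its bias reduction nearly stalls after order $\sqrt n$ steps. The rate is set by the nearest complex critical point of $p$. The barrier comes from the root-finding step, since the additive bootstrap correction does not meet it.

Our results are asymptotic in $n$, and they do not decide whether the recursion converges as $k\to\infty$ with $n$ fixed. Non-normal data, performance functions with poles, and ties between critical points also remain open.

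## Appendix A.

### Appendix A.1. Proof of Lemma 4.1

Fix $a_1>a$ such that the only zeros of $p'$ in $-a_1\le\operatorname{Im}z\le0$ are $z_0+2\pi\mathbb Z$.

(a) Let $\delta=a-y$. The residue of $p''/p'$ at $z_0$ is 1. Shifting the contour shows that its Fourier coefficients have modulus $e^{-a|m|}+O(e^{-a_1|m|})$, and that those of $1/p'$ are $O(e^{-a|m|})$. Hence

$$\|p''/(2p')\|_y\le K:=\frac1{2\delta}+C,\qquad \|1/p'\|_y\le\frac C\delta,\qquad |1/p'|_{y,2}\le\frac C{\sqrt\delta}. \tag{A.1}$$

These bounds hold for all $0\le y<a$, as does $\|p^{(l)}\|_y\le C^l$ for $l\ge1$.

The equation $p(x+s)=p(x)-\varepsilon h(x)$ says that $s$ is a fixed point of

$$s\mapsto-\frac1{p'}\Big(\varepsilon h+\sum_{l\ge2}\frac{p^{(l)}s^l}{l!}\Big).$$

Consider real functions with $\|s\|_y\le R=1.1\varepsilon K$. Since $\delta\ge1.9\sqrt\varepsilon$, we have $\varepsilon K^2\le0.07$ and $R^2\le0.085\varepsilon$. The image has norm at most

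$$K(\varepsilon+R^2)+C(\varepsilon^2+R^3)/\delta\le R.$$

The Lipschitz constant is at most $2KR+CR^2/\delta<1/2$. So the ball contains a fixed point, and it equals $\theta_*-x$ because $p$ is injective on $\mathbb R$.

(b) We continue $x_*$ into the strip $-a_1\le\operatorname{Im}t\le0$. Outside small fixed discs around $z_0+2\pi\mathbb Z$, $|p'|$ is bounded below. There the implicit function theorem gives a locally unique analytic solution $x_*(t)=t+O(\varepsilon)$ of $g_*(x)=p(t)$. Thus $H$ is periodic and $O(\varepsilon)$ in that region.

Let $\gamma=p''(z_0)/2$. The function $g_*$ has a simple critical point $z_*=z_0+O(\varepsilon)$, and

$$p(z_0)-g_*(z_*)=\gamma\varsigma^2,\qquad \varsigma=\sqrt\varepsilon\,(1+O(\varepsilon)).$$

On a fixed disc around $z_0$, write $p=p(z_0)+\gamma\Phi^2$ and $g_*=g_*(z_*)+\gamma\Psi^2$. Here $\Phi$ and $\Psi$ are conformal, $\Phi'(z_0)=1$ and $\Psi=\Phi+O(\varepsilon)$. Let

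$$t_{1,2}=\Phi^{-1}(\pm i\varsigma)=z_0\pm i\sqrt\varepsilon+O(\varepsilon).$$

The equation $g_*(x)=p(t)$ becomes

$$\Psi(x)^2=\Phi(t)^2+\varsigma^2=(t-t_1)(t-t_2)W(t)^2,$$

where $W$ is analytic and nonzero, and $W=1+O(\sqrt\varepsilon)$ on the segment $[t_1,t_2]$. Take the branch of $\sqrt{(t-t_1)(t-t_2)}$ that is analytic off this segment and asymptotic to $t$. The resulting solution is $t+O(\varepsilon)$ on a fixed annulus, so it agrees with the previous one.

Hence $H$ extends to the strip cut along the segment and its translates. Since $(h\circ\Psi^{-1})'(0)=p'''(z_0)/2+O(\varepsilon)$, its jump across the cut is

$$\pm\{p'''(z_0)+O(\sqrt\varepsilon)\}\sqrt{(t-t_1)(t-t_2)}.$$

Set $\rho=-\operatorname{Im}t_1$. For $m\ge0$, move the contour to $\operatorname{Im}t=-a_1$ and parametrize the cut by $t=t_1+v(t_2-t_1)$. This gives

$$|\hat H(m)|=\frac{|t_2-t_1|^2}{2\pi}e^{-\rho m}\Big|\int_0^1\{p'''(z_0)+O(\sqrt\varepsilon)\}\sqrt{v(1-v)}\,e^{-\zeta v}dv\Big|+O(\varepsilon e^{-a_1m}),$$

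where $\zeta=im(t_2-t_1)=2u(1+O(\sqrt\varepsilon))$.

Replacing $\zeta$ by its real part and dropping the $O(\sqrt\varepsilon)$ term changes the integral by $O(\sqrt\varepsilon(1+u)^{-3/2})$. What remains has modulus of exact order $(1+u)^{-3/2}$, because $p'''(z_0)\neq0$. The last term, multiplied by $e^{\rho m}$, is $O(\varepsilon e^{-(a_1-a)m})$. It obeys the claimed upper bound and is negligible for $m\ge\sqrt n$. Since $|t_2-t_1|^2\sim4\varepsilon$, both bounds follow. Summing over $m$ bounds $\|H\|_\rho$. ∎

### Appendix A.2. Proof of Lemma 4.2

For $1\le v\le n^{1/5}$, let $y(v)=\rho-v\sqrt\varepsilon$. Lemma 4.1(a) gives $\|s\|_{y(v)}\le0.56\sqrt\varepsilon/(1+v)$. Since $\lambda(m)\le e^{v^2/2-vm\sqrt\varepsilon}$, we have $\|Tg\|_\rho\le e^{v^2/2}\|g\|_{y(v)}$ for every $g$. Therefore

$$\Gamma_m:=\big\|T\big(e^{imx}(e^{ims}-1)\big)\big\|_\rho\le e^{v^2/2+y(v)m}\big(e^{0.56u/(1+v)}-1\big).$$

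For $m\ge0$, the first factor equals $\lambda(m)e^{\rho m}e^{(v-u)^2/2}$. We choose $v$ according to $u$.

- If $u\le1$, take $v=1$. Then $\Gamma_m\le0.54\lambda(m)e^{\rho m}$.
- If $1\le u\le n^{1/5}$, take $v=u$. Then $\Gamma_m\le0.76\lambda(m)e^{\rho m}$.
- If $u>n^{1/5}$, take $v=n^{1/5}$. Then $\Gamma_m\le e^{1-v^2/2}e^{\rho m}\le\frac12\eta e^{\rho m}$.

For negative frequencies, $v=1$ gives $\Gamma_{-m}\le C\sqrt\varepsilon$ for all $m>0$. This is at most $0.04\lambda(m)e^{\rho m}$ when $u\le n^{1/5}$, and at most $\frac12\eta e^{\rho m}$ otherwise. Now $\|\beta-Tf\|_\rho\le\sum_m|\hat f(m)|\Gamma_m$ and $|\hat f(-m)|=|\hat f(m)|$, which proves (3).

Since $\|s\|_{y(1)}\le\sqrt\varepsilon$, we have

$$\|f\circ\theta_*\|_{y(1)}\le\sum_m|\hat f(m)|e^{\rho|m|}\le2\|f\|_\rho.$$

The sum in (4) equals $|f\circ\theta_*|_{y(1),1}$, so (4) follows. ∎

### Appendix A.3. Proof of Lemma 4.3

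Write $\theta_{k+1}(x_*(t))=t+r_{k+1}(t)$. By (1), $r_{k+1}$ is the unique real solution of

$$p(t+r)+\beta_k(t+r)=p(t)+f_k(t).$$

Consequently,

$$f_{k+1}=f_k-\beta_k-Q_k,\qquad Q_k(t)=\beta_k(t+r_{k+1}(t))-\beta_k(t). \tag{A.2}$$

Let $R=n^{-9/10}$ and $[\beta]=\sum_m|m||\hat\beta(m)|e^{\rho m+R|m|}$. On the ball $\|r\|_\rho\le R$, the map $r\mapsto\beta(t+r)$ has Lipschitz constant at most $[\beta]$. Suppose that

$$\|f_k-\beta_k\|_\rho=O(\varepsilon^{3/2}),\qquad [\beta_k]=O(n^{-4/5}). \tag{A.3}$$

By (A.1), $\|1/p'\|_\rho\le C\sqrt n$. Hence the map

$$r\mapsto\frac1{p'}\Big(f_k-\beta_k(t+r)-\sum_{l\ge2}\frac{p^{(l)}r^l}{l!}\Big)$$

has norm $O(\varepsilon)$ at $r=0$ and Lipschitz constant $O(n^{-3/10})$ on the ball. Its real fixed point is $r_{k+1}$. Thus (A.3) implies

$$\|r_{k+1}\|_\rho\le C\varepsilon,\qquad \|Q_k\|_\rho\le C\varepsilon[\beta_k]. \tag{A.4}$$

For $k=0$, $\beta_0=\varepsilon h+O(\varepsilon^2)$ is a trigonometric polynomial of degree $N$. So $[\beta_0]=O(\varepsilon)$, and (A.3) holds by Lemma 4.1(b). It follows that $\|f_1-\varepsilon H\|_\rho\le C\varepsilon^2$ and $\|f_1\|_\rho\le\bar C\varepsilon^{3/2}$ for a constant $\bar C$.

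Now assume that $\|f_j\|_\rho\le2\bar C\varepsilon^{3/2}$ for $1\le j\le k$, where $k\le K_n$. Split the sum $[\beta_j]$ at $|m|=n^{7/10}$. By (4) and (3),

$$[\beta_j]\le2n^{7/10}\|\beta_j\|_\rho+\eta\|f_j\|_\rho\le4n^{7/10}\big(\|Tf_j\|_\rho+\eta\|f_j\|_\rho\big).$$

Also $\|\beta_j\|_\rho\le2\|f_j\|_\rho$ by (3). So (A.3) holds at step $j$, and

$$\|Q_j\|_\rho\le Cn^{-3/10}\big(\|Tf_j\|_\rho+\eta\|f_j\|_\rho\big). \tag{A.5}$$

Because $0\le\lambda\le1$, we have the identity $\|(I-T)f\|_\rho=\|f\|_\rho-\|Tf\|_\rho$. Together with (A.2), (3) and (A.5), it gives

$$\|f_{j+1}\|_\rho\le(1+2\eta)\|f_j\|_\rho-0.1\|Tf_j\|_\rho.$$

Summing over $j$ and using $K_n\eta\to0$, we obtain

$$\|f_{k+1}\|_\rho+0.1\sum_{j=1}^k\|Tf_j\|_\rho\le(1+4k\eta)\bar C\varepsilon^{3/2}\le2\bar C\varepsilon^{3/2}.$$

This closes the induction. It also gives $\sum_{j=1}^k\|Q_j\|_\rho\le C\varepsilon^{9/5}$, so summing (A.2) proves (5).

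Finally, $g_k-g_*=f_k\circ\theta_*$ and $s_k=s+r_k\circ\theta_*$. Hence (6) follows from (4), (A.4) and Lemma 4.1(a). ∎

### Appendix A.4. Proof of Lemma 4.4

In this proof, $c$ and $C$ do not depend on $A$. Let $v=U-3$, so that $A-3\le v\le2n^{1/6}$. Restrict the sum defining $\|\cdot\|_\rho$ to $v\sqrt n\le m\le(v+1)\sqrt n$, and consider the terms in (5).

- By Lemma 4.1(b), $\varepsilon H$ contributes at least $c\varepsilon^{3/2}v^{-3/2}$.
- By (4), the $\beta_j$ together contribute at most $Ck\varepsilon^{3/2}e^{-(v-1)^2/2}$. For $A\ge6$, this is at most $C\varepsilon^{3/2}e^{-v}$.
- The remainder is at most $C\varepsilon^{3/2}n^{-3/10}$, whereas $v^{-3/2}\ge cn^{-1/4}$.

For large $A$, the first contribution dominates. Hence

$$\|Tf_k\|_\rho\ge c\varepsilon^{3/2}v^{-3/2}e^{-(v+1)^2/2}.$$

By (3), $\|\beta_k\|_\rho\ge0.2\|Tf_k\|_\rho-C\eta\varepsilon^{3/2}$. The last term is negligible because $v^2\le4n^{1/3}$. By (4), the frequencies $|m|>U\sqrt n$ contribute at most $C\varepsilon^{3/2}e^{-(v+2)^2/2}$ to $\|\beta_k\|_\rho$. So, for large $A$,

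$$\sum_{|m|\le U\sqrt n}|\hat\beta_k(m)|e^{\rho m}\ge c\varepsilon^{3/2}v^{-3/2}e^{-(v+1)^2/2}.$$

By the Cauchy–Schwarz inequality, the left side is at most $(3U\sqrt n)^{1/2}e^{(a-y)U\sqrt n}|\beta_k|_{y,2}$. The lemma follows for large $A$. ∎

### Appendix A.5. Proof of Lemma 4.5

(a) Let $S_\delta=\{|\operatorname{Im}z|\le a-\delta\}$, with $\delta\ge C\sqrt\varepsilon$. On this strip $|p'|\ge c\delta$. By (6), $s_j=O(\varepsilon/\delta)$ and

$$p(z+s_j)-p(z)=-\varepsilon p''/2+O(\varepsilon^{3/2}).$$

Therefore, for $j\ge1$,

$$s_j=-\varepsilon p''/(2p')+O(\varepsilon^{3/2}\delta^{-2})\quad\text{on }S_\delta. \tag{A.6}$$

On each horizontal line, Taylor's theorem gives

$$Tg=g+O(\varepsilon\sup|g''|),\qquad Tg=g+\varepsilon g''/2+O(\varepsilon^2\sup|g''''|).$$

Let $f$ be analytic with $|f|\le K$ on $S_{\delta/4}$. Cauchy's estimates give $f\circ\theta_{j+1}=f+s_{j+1}f'+O(K\varepsilon^2\delta^{-4})$ on $S_{\delta/2}$. Combining these expansions with (A.6),

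$$f-T(f\circ\theta_{j+1})=-\varepsilon\mathcal Lf+O(K\varepsilon^{3/2}\delta^{-3})\quad\text{on }S_\delta. \tag{A.7}$$

For $f=\beta_0=\varepsilon p''/2+O(\varepsilon^2)$, all derivatives used are $O(\varepsilon)$ with no factor $\delta^{-1}$. The error is then $O(\varepsilon^{5/2}\delta^{-2})$, which proves the case $j=1$.

The poles of $\phi_j$ on the boundary of $S_0$ have order at most $2j-1$. So the claim for $j$ lets us apply (A.7) to $f=\beta_j$ with $K=O(\varepsilon^{j+1}\delta^{1-2j})$. Applying $\varepsilon\mathcal L$ to the previous error multiplies its bound by $O(\varepsilon\delta^{-2})$. This proves the claim for $j+1$.

Near $z_0$, $\phi_1\sim p'''(z_0)/\{4(z-z_0)\}$. The operator $\mathcal L$ turns a pole of order $l$ into one of order $l+2$ and multiplies its leading coefficient by $l(l+2)/2$. Thus the leading coefficient of $\phi_j$ has modulus

$$\frac{|p'''(z_0)|}4\prod_{l=1}^{j-1}\frac{4l^2-1}2\ge(cj)^{2j}.$$

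(b) Let $y=a-\delta$. Taylor expansion of $\beta_0$ gives $D_0=s_1G$ with $|G|_{y,1}\le C\varepsilon$. By (6), the function

$$p's_1=g_1-p-\sum_{l\ge2}p^{(l)}s_1^l/l!$$

satisfies $|p's_1|_{y,1}\le C\varepsilon$. Young's inequality and (A.1) give

$$|D_0|_{y,2}\le C\varepsilon^2|1/p'|_{y,2}\le C\varepsilon^2\delta^{-1/2}.$$

Since $|(I-T)\beta_0|_{y,2}=O(\varepsilon^2)$, the claim follows from (2). ∎

### Appendix A.6. Proof of Lemma 4.6

Let $\psi(u)=u^2/2$ for $u\le V$ and $\psi(u)=Vu-V^2/2$ for $u>V$, so that $\lambda\le e^{-\psi}$. The weight $\omega(m)=e^{y|m|-\vartheta\psi(u)}$ satisfies

$$\omega(m+m')\le\omega(m)e^{y'|m'|},\qquad y'=\max(y,a/2).$$

Let $\sigma=|s_{j+1}|_{y',1}$. By (6), we can choose $C_0$ so that $2\sigma|m|\le\kappa u/(2V)$.

Apply Young's inequality to $D_j=\sum_{l\ge1}s_{j+1}^l\beta_j^{(l)}/l!$. Since $(\sigma|m|)^l/l!\le2^{-l}(e^{2\sigma|m|}-1)$, we get

$$|T^\vartheta D_j|_{y,r}\le\big\|\big(G(u)\hat\beta_j(m)e^{y|m|}\big)_m\big\|_{\ell^r},\qquad G(u)=\big(e^{\kappa u/(2V)}-1\big)e^{-\vartheta\psi(u)}.$$

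For $u\le V$, we have $G(u)\le(\kappa u/V)\lambda^\vartheta$. For $u\ge V$,

$$(\log G)'\le1/u+\kappa/(2V)-V/2<0,$$

so $G(u)\le G(V)\le\kappa e^{-\vartheta V^2/2}$. Thus $G\le\kappa\Lambda_V^\vartheta$ and $G\le\kappa u/V=C_0\varepsilon|m|/(a-y)$ at every frequency. ∎

### Appendix A.7. Proof of Theorem 3.1

We follow $\beta_j$ in strips of half-width $y_j$, where $y_{j+1}=y_j-\mu$. Let $\mathbf v_j=(\hat\beta_j(m)e^{y_j|m|})_m$, which is nonzero by Lemma 4.4. In this proof, $\|\cdot\|$ without a subscript is the $\ell^2$ norm. Equation (2) reads

$$\mathbf v_{j+1}=M\mathbf v_j+\mathbf F_j,\qquad M(m)=(1-\lambda(m))e^{-\mu|m|},$$

where $\mathbf F_j$ is the coefficient vector of $-TD_j$ with weight $e^{y_{j+1}|m|}$.

Set $\nu_j=\|M\mathbf v_j\|^2/\|\mathbf v_j\|^2$ and $\mathbf d_j=(M^2-\nu_j)\mathbf v_j$. Then $\mathbf d_j\perp\mathbf v_j$. Expanding $\langle(M^2-\nu_j)\mathbf v_{j+1},\mathbf v_{j+1}\rangle$ gives

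$$(\nu_{j+1}-\nu_j)\|\mathbf v_{j+1}\|^2=\|\mathbf d_j+M\mathbf F_j\|^2-\nu_j\|\mathbf F_j\|^2. \tag{A.8}$$

So $\nu_j$ can fall only by an amount quadratic in the perturbation.

**Upper bound in (a).** Let $2C_0\sqrt\varepsilon\le\mu\le a$, $y_j=a-j\mu$ and $\xi=\varepsilon/\mu^2$, and consider indices with $y_j\ge0$. We have $M\le\frac12\varepsilon m^2e^{-\mu|m|}\le\xi$. The second bound in (7), with $V=2$, gives

$$\|\mathbf F_j\|\le(C_0\xi/j)\|\mathbf v_j\|. \tag{A.9}$$

Starting from Lemma 4.5(b), we obtain

$$\|\mathbf v_j\|\le\varepsilon\mu^{3/2}(C\xi)^j. \tag{A.10}$$

Take $\mu=a/(2k)$, which is allowed if $c_*$ is small. Then

$$B_{n,k}\le C|\beta_k|_{a/2,2}\le(Ck^2/n)^{k+1}.$$

**Lower bound in (a).** Take $\mu=a/k$. Fix $j\le k/2$ and let $z=z_0+2ij\mu$. By the Cauchy–Schwarz inequality, $|\beta_j(z)|\le C\mu^{-1/2}\|\mathbf v_j\|$. If $\mu$ and $\sqrt\varepsilon/\mu$ are small enough, depending on $j$, then Lemma 4.5(a) gives

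$$|\beta_j(z)|\ge\tfrac12\varepsilon^{j+1}(cj)^{2j}(2j\mu)^{1-2j}.$$

Hence

$$\|\mathbf v_j\|\ge\varepsilon\mu^{3/2}(c\xi)^j, \tag{A.11}$$

where $c$ does not depend on $j$.

Apply (A.10) at $j=J$ and (A.11) at $j=2J$. We get $\|\mathbf v_{2J}\|\ge(c_1\xi)^J\|\mathbf v_J\|$, where $c_1$ does not depend on $J$. Fix $J$ such that

$$\sum_{j\ge J}\Big(\frac{4C_0}{c_1j}\Big)^2\le\frac12.$$

In particular, $C_0/J\le c_1/4$. Then fix $k_0\ge4J$ and $c_*$ so that (A.11) holds at $j=2J$ whenever $k_0\le k\le c_*\sqrt n$.

Some $j_0\in[J,2J)$ has $\|\mathbf v_{j_0+1}\|\ge c_1\xi\|\mathbf v_{j_0}\|$. By (A.9), $\sqrt{\nu_{j_0}}\ge\frac34c_1\xi$. For $j\ge j_0$, as long as $\sqrt{\nu_j}\ge\frac12c_1\xi$, (A.9) and (A.8) give

$$\|\mathbf v_{j+1}\|\ge\tfrac14c_1\xi\|\mathbf v_j\|,\qquad \nu_{j+1}\ge\nu_j\Big\{1-\Big(\frac{4C_0}{c_1j}\Big)^2\Big\}.$$

By induction, $\nu_j\ge\nu_{j_0}/2>(c_1\xi/2)^2$, so these inequalities hold for all $j_0\le j<k$. Since $y_k=0$,

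$$B_{n,k}\ge\|\mathbf v_k\|\ge\varepsilon\mu^{3/2}(c\xi)^k\ge(c'k^2/n)^{k+1}$$

for a constant $c'>0$.

For the finitely many $k<k_0$, use Lemma 4.5(a) with $\delta=a$. The function $\phi_k$ has a pole, so it is not identically zero on $\mathbb R$.

**Upper bound in (b).** Let $L=\sqrt{2\log^+(k/\sqrt n)}$ and

$$V=L+\log n,\qquad y_1=a-2C_0V/\sqrt n,\qquad \mu=y_1/(k-1).$$

Then $\kappa\le1/2$ at every step, and $ke^{-V^2/2}\le1$. By (2) and (7),

$$|\beta_{j+1}|_{y_{j+1},1}\le\sup_m\big\{(1-\lambda/2+e^{-V^2/2})e^{-\mu|m|}\big\}\,|\beta_j|_{y_j,1}.$$

Since $|\beta_1|_{y_1,1}\le1$ and $y_k=0$,

$$\log(1/B_{n,k})\ge\inf_{u\ge0}\big\{\tfrac k4e^{-u^2/2}+y_1\sqrt n\,u\big\}-1.$$

Splitting at $u=1$ shows that the infimum is at least $c\sqrt n$. For $u<L$,

$$\tfrac k4e^{-u^2/2}\ge\tfrac14\sqrt n\,e^{(L-u)^2/2}\ge\sqrt n\,\{a(L-u)-C\}.$$

So the infimum is also at least $y_1\sqrt nL-C\sqrt n$. As $VL=O(n^{1/3})$, we obtain $\log(1/B_{n,k})\ge a\sqrt nL-C\sqrt n$.

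**Lower bound in (b).** If $L>\log n$, then $\sqrt{2\log k}\le L+1$, and Lemma 4.4 with $y=0$ gives the claim.

Now let $L\le\log n$. Put $w=\max(L,w_0)$, where $w_0$ is a constant large enough for the inequalities below. Choose

$$\tau=\tfrac a2e^{-w^2/2},\qquad \mu=\frac\tau{\sqrt n},\qquad y_j=a-\frac{w^5+j\tau}{\sqrt n},\qquad V=2w.$$

Then $c\le k\mu\le a/2$, so $0<y_j<\rho$ for $1\le j\le k$. The values $\kappa_j$ of $\kappa$ at $y_{j+1}$ satisfy

$$\kappa_j\le2C_0w^{-4},\qquad \sum_j\kappa_j^2\le4C_0^2/(\tau w^3). \tag{A.12}$$

We have $\Lambda_V\le1-M^2$. Indeed, $1-M\ge\lambda$ always, and $1-M\ge1-e^{-\tau V}\ge e^{-V^2/2}$ for $u\ge V$.

Let $\chi_j=1-\nu_j$, so that $(1-M^2)\mathbf v_j=\chi_j\mathbf v_j-\mathbf d_j$. The first bound in (7), with $\vartheta=1/2$ and with $\vartheta=1$, gives

$$\|\lambda^{-1/2}\mathbf F_j\|^2\le\kappa_j^2\chi_j\|\mathbf v_j\|^2,\qquad \|\mathbf F_j\|^2\le\kappa_j^2\big(\|\mathbf d_j\|^2+\chi_j^2\|\mathbf v_j\|^2\big). \tag{A.13}$$

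Since also $\|\lambda^{1/2}M\mathbf v_j\|^2\le\chi_j\|\mathbf v_j\|^2$, the first inequality in (A.13) yields

$$\Big|\frac{\|\mathbf v_{j+1}\|^2}{\|\mathbf v_j\|^2}-(1-\chi_j)\Big|\le3\kappa_j\chi_j. \tag{A.14}$$

The right side of (A.8) is at least $\frac12\|\mathbf d_j\|^2-2\|\mathbf F_j\|^2$. So the second inequality in (A.13), with (A.14), yields

$$\chi_{j+1}\le\chi_j+4\kappa_j^2\chi_j^2\quad\text{whenever }\chi_j\le1/4. \tag{A.15}$$

Let $J=\lceil w^6/\tau\rceil$. Then $J\le k$, because $k\tau\ge c\sqrt n$, and $\sqrt{2\log J}\le w+1$. With $U=w+A+1$, Lemmas 4.5(b) and 4.4 give

$$\|\mathbf v_1\|\le C\varepsilon^{7/4},\qquad \|\mathbf v_J\|\ge\varepsilon^{7/4}e^{-U^2-(w^5+J\tau)U}. \tag{A.16}$$

Hence $\log(\|\mathbf v_1\|/\|\mathbf v_J\|)\le(J-1)\tau(w+A+3)$. By (A.14), some $j_0<J$ has $\chi_{j_0}\le2\tau(w+A+4)$.

While $\chi_j\le3\tau w$, (A.12) and (A.15) bound its total further increase by $144C_0^2\tau/w\le2\tau$. By induction, $\chi_j\le2\tau(w+A+5)$ for all $j_0\le j<k$. Then (A.14) and (A.16) give

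$$\log(1/\|\mathbf v_k\|)\le k\tau(w+A+6)+C\log^7n.$$

By (5), $|\beta_k|_{\rho,2}\le1$, so Hölder's inequality gives $\|\mathbf v_k\|\le|\beta_k|_{0,2}^{(\rho-y_k)/\rho}$. Since $\rho-y_k\ge k\tau/\sqrt n\ge c$,

$$\log(1/B_{n,k})\le\frac{a\sqrt n}{k\tau}\log(1/\|\mathbf v_k\|)\le a\sqrt n\,L+C\sqrt n.$$

**Statements (c) and (d).** By (5), $\beta_k$ is analytic and bounded by 1 on $|\operatorname{Im}z|<a/2$. Take a compact interval $\Theta_1\subset\Theta_0$ of positive length. The two-constants theorem (Ransford, 1995, Section 4.3) gives

$$|\beta_k(z)|\le\big(\sup\nolimits_{\Theta_1}|\beta_k|\big)^{\varpi(z)},$$

where $\varpi$ is the harmonic measure of $\Theta_1$ in the strip cut along $\Theta_1$, extended by 1 on $\Theta_1$. It has a positive minimum on $[0,2\pi]$. Periodicity then proves (c).

By (6), $\sup_{\mathbb R}|g_k-p|\le C/n$. The standard deviation of $p(\bar X)$ is at least $(\min p')/\sqrt n$. This proves (d). ∎
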